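\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\pto}{\stackrel{P}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Derivation of the Estimands in Matched-Pair and Stratified Experiments with Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the main theorem of Bai, Hsieh, Liu and Tabord-Meehan (2024). The theorem finds the probability limit of the difference in means in a matched-pair experiment with attrition, with incomplete pairs either kept or discarded. We observe that discarding them multiplies each outcome by a bounded weight which, given the covariates, is independent of that outcome. One inequality then reduces both halves of the theorem to the law of large numbers for i.i.d.\ variables. The proof needs only first moments, and it does not use the assumed smoothness of the outcome regressions. A standard approximation removes the other smoothness assumption as well. The same method proves the companion theorem for stratified designs.
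\end{abstract}

\section{Introduction}

In this paper we simplify the proof of a basic result on matched-pair experiments in which some outcomes go unobserved. An analyst who loses one member of a pair can either keep the other member or drop it. \citet[Theorem 3.1]{BHLT} show that the two choices estimate different things. Keeping the unit yields the difference between the mean outcomes of treated and untreated respondents. Dropping it yields an average of the corresponding conditional differences, weighted by the product of the response probabilities in the two arms.

Our objective is to prove this theorem, in full generality, from textbook facts alone. The difficulty is that pairs are formed after all the covariates have been seen, so they are not i.i.d. The original proof deals with this by importing results from \citet{BRS}. For the first estimator it applies their Lemma S.1.5. For the second it appeals three times to adaptations of the proof of their Lemma S.1.6, which it does not write out. That method centers a sum of within-pair products at its conditional mean given the covariates, and finds the limit of this mean from Lipschitz conditions on both factors. It then controls the remainder by verifying a conditional uniform integrability condition and applying a weak law for triangular arrays along subsequences. A written-out argument of this kind appears in the appendix of \citet{Bai}, around equations (S.16)--(S.17).

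We sum over units instead of pairs, and we never center the outcome. A respondent enters the mean for arm $d$ exactly when it is assigned to $d$ and, if pairs are dropped, its partner responds. The indicator of this event is a bounded weight, and given the covariates it is independent of the unit's own data. It therefore suffices to replace the weight by its conditional mean, evaluated at the unit's own covariate. What remains is an i.i.d.\ average. The cost of the replacement is bounded by a single inequality, \eqref{eq:key} below, which covers every numerator and denominator of both estimators. The same reasoning gives the result of \citet[Theorem 3.2]{BHLT} for large strata, whose original proof relies on Lemma B.3 of \citet{BCS}.

Our argument is related to several earlier ones. Treating inclusion in a sample as a random weight on a given outcome goes back at least to \citet{HT}. \citet[Lemma 12]{FSP} compare an arm total with a full-sample average in this way for designs stratified on labels. That is the idea behind our treatment of the first estimator, and our step is to absorb the partner's response into the weight as well. Proving a weak law by truncating in $L^1$ is classical; \citet{Hansen} does so for matched samples. The Lipschitz approximation in Corollary \ref{cor:smooth} is borrowed from \citet{Cyt} and \citet{GR}. \citet{Fukumoto} and \citet{HS} also study attrition in paired experiments, but their sampling models draw ready-made pairs, so the difficulty above does not arise. For the limit of the second estimator, the only earlier proof we know is the original one.

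Section \ref{sec:setup} fixes notation, Section \ref{sec:results} states and discusses the results, and Section \ref{sec:practice} notes what they mean for applications. Complete proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

We work in the model of \citet{BHLT}. Unit $i$ has covariates $X_i \in \mathbb R^k$. For each arm $d \in \{0,1\}$ it has a potential outcome $Y_i(d)$ and a potential response indicator $R_i(d) \in \{0,1\}$. The vectors
\[ W_i = (Y_i(1), Y_i(0), R_i(1), R_i(0), X_i), \qquad 1 \le i \le n, \]
are i.i.d. Once the treatment $D_i \in \{0,1\}$ is assigned, we observe $X_i$, $D_i$, $R_i = R_i(D_i)$ and $Y_i = R_i Y_i(D_i)$. We write $X^{(n)} = (X_1, \dots, X_n)$, and likewise for other variables. Sums over $i$ run from $1$ to $n$.

\begin{assumption}\label{as:Q}
For each $d$, $E[|Y_i(d)|] < \infty$ and $E[R_i(d)] > 0$.
\end{assumption}

The conditional response probability and the conditional mean among respondents are
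\[ r_d(x) = E[R_i(d) \mid X_i = x], \qquad \mu_d(x) = E[Y_i(d) \mid R_i(d) = 1, X_i = x], \]
with $\mu_d(x) = 0$ where $r_d(x) = 0$. Thus $E[R_i(d) Y_i(d) \mid X_i] = r_d(X_i)\mu_d(X_i)$. An estimator may be given any value when one of its denominators is zero.

\section{Main Results}\label{sec:results}

\subsection{Matched-Pair Designs with Attrition}

Let $n$ be even, and let the units be split into $n/2$ pairs by a rule that depends only on $X^{(n)}$. We write $i'$ for the partner of unit $i$.

\begin{assumption}\label{as:mp}
Given $X^{(n)}$, the treated member of each pair is chosen by a fair coin. The $n/2$ coins are independent of one another and of $W^{(n)}$.
\end{assumption}

The estimators that keep and drop incomplete pairs are, respectively,
\[
\hat\theta_n = \frac{\sum_i D_i R_i Y_i}{\sum_i D_i R_i} - \frac{\sum_i (1-D_i) R_i Y_i}{\sum_i (1-D_i) R_i},
\qquad
\hat\theta_n^{\rm drop} = \frac{\sum_i D_i R_i R_{i'} (Y_i - Y_{i'})}{\sum_i D_i R_i R_{i'}}.
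\]
In the second formula each pair is counted once, through its treated member. The next two assumptions ensure that partners have similar response probabilities.

\begin{assumption}\label{as:lip}
The functions $r_0$ and $r_1$ are Lipschitz.
\end{assumption}

\begin{assumption}\label{as:close}
$\frac1n \sum_i \|X_{i'} - X_i\| \pto 0$.
\end{assumption}

\begin{theorem}[Bai, Hsieh, Liu and Tabord-Meehan]\label{thm:pair}
Under Assumptions \ref{as:Q} and \ref{as:mp},
\[ \hat\theta_n \pto \theta^{\rm obs} = E[Y_i(1) \mid R_i(1) = 1] - E[Y_i(0) \mid R_i(0) = 1]. \]
If Assumptions \ref{as:lip} and \ref{as:close} also hold and $\kappa = E[r_0(X_i) r_1(X_i)] > 0$, then
\[ \hat\theta_n^{\rm drop} \pto \theta^{\rm drop} = E[\tau^{\rm obs}(X_i)\rho(X_i)], \]
where $\tau^{\rm obs} = \mu_1 - \mu_0$ and $\rho = r_0 r_1/\kappa$.
\end{theorem}

Theorem \ref{thm:pair} contains the original statement. That statement imposes all four assumptions for both conclusions, and further requires $E[R_i(d)Y_i(d) \mid X_i = x]$ to be Lipschitz.

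The proof, in Appendix \ref{app:pair}, also explains the form of $\rho$. A unit in arm $d$ with covariate $x$ responds with probability $r_d(x)$. Its partner is in the other arm and has nearly the same covariate, so it responds with probability close to $r_{1-d}(x)$. Dropping pairs therefore weights both arms by the same function $r_0 r_1$. Smoothness enters only through the words ``close to,'' and even there it can be dispensed with.

\begin{corollary}\label{cor:smooth}
Theorem \ref{thm:pair} remains true without Assumption \ref{as:lip}.
\end{corollary}

\begin{remark}
The condition $\kappa > 0$ is implicit in the original statement, which divides by $\kappa$ to define $\rho$. It does not follow from Assumption \ref{as:Q}. For example, if $X_i$ is uniform on $\{0,1\}$, $R_i(1) = X_i$ and $R_i(0) = 1 - X_i$, then $\kappa = 0$ and $\theta^{\rm drop}$ is undefined.
\end{remark}

\begin{remark}
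Two features of the proof account for its brevity. First, only the weight is centered. No sum of products of outcome regressions and response probabilities appears, so no such sum has to be analyzed. Second, the weight is bounded. The error from truncating the outcome is then at most a constant times an i.i.d.\ average, whose expectation depends neither on $n$ nor on the pairing. This one bound takes the place of conditional uniform integrability, the weak law for triangular arrays, and the passage to subsequences.
\end{remark}

\subsection{Stratified Designs with Attrition}

Now let $S_i = S(X_i)$ be a stratum label with finitely many values. Fix a target treated share $\nu \in (0,1)$, and put $D_n(s) = \sum_i (D_i - \nu) I\{S_i = s\}$.

\begin{assumption}\label{as:strat}
$W^{(n)}$ and $D^{(n)}$ are independent given $S^{(n)}$, and $D_n(s)/n \pto 0$ for each $s$.
\end{assumption}

Let $\hat\theta_n^{\rm sfe}$ be the least squares coefficient on $D_i$ when, among respondents, $Y_i$ is regressed on $D_i$ and the stratum indicators. Define
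\[ q_d(s) = E[R_i(d) \mid S_i = s], \qquad m_d(s) = E[R_i(d) Y_i(d) \mid S_i = s], \qquad q = \nu q_1 + (1-\nu) q_0. \]
Ratios with denominator $q(s) = 0$ are read as zero.

\begin{theorem}[Bai, Hsieh, Liu and Tabord-Meehan]\label{thm:strat}
Under Assumptions \ref{as:Q} and \ref{as:strat}, $\hat\theta_n \pto \theta^{\rm obs}$. If also $\Lambda = E[q_0(S_i) q_1(S_i)/q(S_i)] > 0$, then
\[ \hat\theta_n^{\rm sfe} \pto \theta^{\rm sfe} = \frac1\Lambda\, E\left[\frac{m_1(S_i) q_0(S_i) - m_0(S_i) q_1(S_i)}{q(S_i)}\right]. \]
\end{theorem}

As with $\kappa$, the condition on $\Lambda$ says only that the limit is defined.

\section{Implications for Empirical Practice}\label{sec:practice}

The estimands are those of \citet{BHLT}, so their advice on choosing between the estimators is unaffected. It does, however, rest on fewer conditions. Keeping all respondents estimates $\theta^{\rm obs}$ however poorly the pairs are matched. Dropping incomplete pairs estimates $\theta^{\rm drop}$ whenever the average within-pair gaps in $r_0$ and $r_1$ vanish. Neither interpretation requires outcomes to vary smoothly with the matching variables.

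\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:pair}}\label{app:pair}

Both estimators have the form
\begin{equation}\label{eq:form}
\frac{\frac1n\sum_i w_i(1) R_i(1) Y_i(1)}{\frac1n\sum_i w_i(1) R_i(1)} - \frac{\frac1n\sum_i w_i(0) R_i(0) Y_i(0)}{\frac1n\sum_i w_i(0) R_i(0)}.
\end{equation}
For $\hat\theta_n$, take $w_i(d) = 2I\{D_i = d\}$. For $\hat\theta_n^{\rm drop}$, take $w_i(d) = 2I\{D_i = d\}R_{i'}(1-d)$, so that each denominator is the fraction of pairs that are complete. We apply Lemma \ref{lem:weights} below with $A_i = R_i(d)Y_i(d)$ and with $A_i = R_i(d)$.

For $\hat\theta_n$, let $B_i = 1$. Then $b = 1$ and $\delta_n(b) = 0$, so the ratio for arm $d$ in \eqref{eq:form} converges in probability to $E[R_i(d)Y_i(d)]/E[R_i(d)]$. This is the first claim.

For $\hat\theta_n^{\rm drop}$, let $B_i = R_i(1-d)$, so that $b = r_{1-d}$. The average $\frac1n\sum_i |b(X_{i'}) - b(X_i)|$ is at most one, and it tends to zero in probability by Assumptions \ref{as:lip} and \ref{as:close}. Hence its mean $\delta_n(b)$ tends to zero. The ratio for arm $d$ therefore converges in probability to
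\[ \frac{E[r_{1-d}(X_i) R_i(d) Y_i(d)]}{E[r_{1-d}(X_i) R_i(d)]} = \frac{E[r_0(X_i) r_1(X_i) \mu_d(X_i)]}{\kappa} = E[\mu_d(X_i)\rho(X_i)]. \]
Subtracting the two arms gives the second claim. \qed

\begin{lemma}\label{lem:weights}
Suppose Assumption \ref{as:mp} holds, and fix $d$. Let $A_i = f(W_i)$ be integrable and let $B_i = g(W_i)$ take values in $[0,1]$. Put
\[ w_i = 2I\{D_i = d\}B_{i'}, \qquad b(x) = E[B_i \mid X_i = x], \qquad \delta_n(b) = E\Big[\frac1n\sum_i |b(X_{i'}) - b(X_i)|\Big]. \]
If $\delta_n(b) \to 0$, then $\frac1n\sum_i w_i A_i \pto E[b(X_i)A_i]$.
\end{lemma}

\begin{proof}
Fix $M > 0$, let $A_i^M = A_i I\{|A_i| \le M\}$, and write
\[ (w_i - b(X_i))A_i = \underbrace{(w_i - b(X_{i'}))A_i^M}_{\xi_i} + (b(X_{i'}) - b(X_i))A_i^M + (w_i - b(X_i))(A_i - A_i^M). \]
Condition on $X^{(n)}$. The pairs are then fixed, the vectors $W_1, \dots, W_n$ and the coins are mutually independent, and each $W_i$ follows its law given $X_i$. The weight $w_i$ depends only on $W_{i'}$ and the pair's coin, so it is independent of $A_i^M$ and has mean $b(X_{i'})$. The $n/2$ pair totals $\xi_i + \xi_{i'}$ are thus independent, have mean zero, and are bounded by $4M$ in absolute value. It follows that $E[(\frac1n\sum_i \xi_i)^2] \le 8M^2/n$, conditionally and hence unconditionally. Since $|w_i - b(X_i)| \le 2$, the three terms give
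\begin{equation}\label{eq:key}
E\Big|\frac1n\sum_i w_i A_i - \frac1n\sum_i b(X_i)A_i\Big| \le M\sqrt{8/n} + M\delta_n(b) + 2E|A_1 - A_1^M|.
\end{equation}
Letting $n \to \infty$ and then $M \to \infty$ shows that the left side tends to zero. The variables $b(X_i)A_i$ are i.i.d.\ and integrable, so the law of large numbers completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}

Assumption \ref{as:lip} was used only to show that $\delta_n(r_d) \to 0$. Let $h$ be bounded and Lipschitz. Then $\delta_n(h) \to 0$ by Assumption \ref{as:close}, as above. Because $i \mapsto i'$ is a permutation,
\[ \delta_n(r_d) \le \delta_n(h) + 2E|r_d(X_1) - h(X_1)|. \]
Bounded Lipschitz functions are dense in $L^1$ of any Borel probability measure on $\mathbb R^k$, so the last term can be made arbitrarily small. \qed

\subsection{Proof of Theorem \ref{thm:strat}}

Fix $s$ with $p(s) = P\{S_i = s\} > 0$, and let $A_i = f(W_i)$ be integrable. Put $e_i = (D_i - \nu)I\{S_i = s\}$ and $c = E[A_i^M \mid S_i = s]$, with $A_i^M$ as before. Write
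\[ e_i A_i = e_i(A_i^M - c) + c\,e_i + e_i(A_i - A_i^M). \]
Given $(S^{(n)}, D^{(n)})$, the $e_i$ are fixed and the $W_i$ are independent, each following its law given $S_i$. The variables $e_i(A_i^M - c)$ are then independent, have mean zero, and are bounded by $2M$ in absolute value. Hence
\[ E\Big|\frac1n\sum_i e_i A_i\Big| \le \frac{2M}{\sqrt n} + M\,\frac{E|D_n(s)|}{n} + E|A_1 - A_1^M|. \]
The middle term tends to zero by Assumption \ref{as:strat}, since $|D_n(s)| \le n$. Letting $n \to \infty$ and then $M \to \infty$ shows that the left side tends to zero. With $\nu_1 = \nu$ and $\nu_0 = 1 - \nu$, we have $I\{D_i = d, S_i = s\} = \nu_d I\{S_i = s\} + (2d-1)e_i$. The law of large numbers therefore gives
\begin{align*}
N_d(s) &= \frac1n\sum_i I\{D_i = d, S_i = s\} R_i(d) \pto \nu_d\, p(s)\, q_d(s), \\
T_d(s) &= \frac1n\sum_i I\{D_i = d, S_i = s\} R_i(d) Y_i(d) \pto \nu_d\, p(s)\, m_d(s).
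\end{align*}
The respondent mean in arm $d$ is $\sum_s T_d(s)/\sum_s N_d(s)$, so the first claim follows.

For the second claim, discard the strata with $p(s)q(s) = 0$, which almost surely contain no respondents. Every other stratum contains a respondent with probability tending to one. Demeaning $D_i$ among the respondents of each stratum gives the least squares formula
\[ \hat\theta_n^{\rm sfe} = \sum_s \frac{T_1(s)N_0(s) - T_0(s)N_1(s)}{N_0(s) + N_1(s)} \bigg/ \sum_s \frac{N_0(s)N_1(s)}{N_0(s) + N_1(s)}. \]
By the limits above, the two sums converge in probability to $\nu(1-\nu)\Lambda\theta^{\rm sfe}$ and $\nu(1-\nu)\Lambda > 0$, respectively. \qed

\end{document}
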